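# Robust Learning of Ising Models with Zero-Free Partition Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of Ising models when an ε-fraction of the samples is corrupted. We show that Dobrushin's condition can be replaced by the absence of complex zeros of the partition function. Consider a finite exponential family with m bounded statistics that can be sampled efficiently. Suppose its parameter polytope has ℓ∞-diameter R and its partition function has no zero within ℓ∞-distance ρ of the polytope. We give a polynomial-time estimator with Kullback–Leibler error O(ε(R/ρ)³ log⁴(mR/ρε)). No lower bound on the Fisher information is assumed.

As a consequence, ferromagnets on a given bounded-degree graph, with fields bounded below by a positive constant, can be learned to squared Hellinger error ε·polylog(p/ε) at every temperature. The couplings may be arbitrarily large, and the error is optimal up to the logarithms. Unless NP = RP, our general guarantee cannot be made dimension-free for efficient estimators that stay in the parameter set. For ferromagnets in a positive field on an unknown graph of any degree, we obtain dimension-free error in normalized Hamming transport distance from O(log p) samples.

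## 1 Introduction

Graphical models describe a high-dimensional distribution through local interactions, and the Ising model is their basic binary example. Estimators for these models are usually analyzed on clean data. They can be fragile, since one outlier moves all the sufficient statistics at once.

Prasad, Srinivasan, Balakrishnan and Ravikumar [21] studied Ising models under Huber's contamination model. Under Dobrushin's high temperature condition they obtained nearly optimal parameter error. Outside that regime, their parameter bounds grow exponentially with the model width. Their Yatracos estimator learns the distribution with no assumption on the width, but it requires an exponential search. This leaves a natural question: which property of a model makes such a width-free guarantee attainable in polynomial time?

We show that it is enough to have a sampler and to have no phase transition in the sense of Lee and Yang [16]. This condition holds for many models at arbitrarily low temperature, including models in which some spins are nearly constant or nearly identical.

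### 1.1 Related Work

Efficient robust estimation in high dimensions began with [10, 15]. The closest work to ours is by Diakonikolas, Kane, Stewart and Sun [11]. They learn samplable exponential families whose statistics have covariance at least cI and sub-exponential tails with a universal constant. They verify these conditions for zero-field Ising models under Dobrushin's condition, and also treat small fields under further restrictions. In that regime their result is stronger than ours: the graph may be unknown, and the total variation error is O(ε log(1/ε)). Both of their conditions can fail for the families treated here. Cheng et al. [8] robustly learn Bayesian networks with a given structure, under balance and minimum probability assumptions.

Zero-freeness has been used for approximate counting [3], for rapid mixing [1], and for learning latent ferromagnets from clean data [5]. We are not aware of an earlier use in robust estimation.

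We borrow several ideas. The reflection argument in Lemma 8 comes from the work of Michelen and Sahasrabudhe [18] on central limit theorems. Its conclusion is a version of Bach's generalized self-concordance [2]. Our filter follows [10] and its extension to general norms in [24]. Refining a covariance estimate with the fitted model appears in [11].

### 1.2 Contributions

- Theorem 1 turns zero-freeness and sampling into efficient robust estimation.
- Corollary 3 gives width-free guarantees for three classes of ferromagnets on a given graph. Two have a positive field, and one is planar with zero field and low temperature.
- Theorem 4 shows that, unless NP = RP, some dependence on the dimension is necessary for efficient estimators with values in the parameter set.
- Theorem 5 treats unknown graphs and corrupted nodes, for ferromagnets in a positive field and in a weaker distance.

## 2 Problem Setting

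Let 𝒳 be a finite set with positive weights π, and let T: 𝒳 → [−1,1]^m be efficiently computable. Define

$$Z(\theta)=\sum_x\pi(x)e^{\langle\theta,T(x)\rangle}\quad(\theta\in\mathbb C^m),\qquad \mathbb P_\theta(x)=\frac{\pi(x)e^{\langle\theta,T(x)\rangle}}{Z(\theta)}\quad(\theta\in\mathbb R^m).$$

Write A = log Z. Let $\mu_\theta$ and $\Sigma_\theta$ be the mean and covariance of T, and set $\mathrm{Var}_\theta(v)=v^\top\Sigma_\theta v$. We use $H^2(P,Q)=\frac12\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$, which is at most both $d_{\rm TV}(P,Q)$ and $\mathrm{KL}(P\|Q)$. The letter C and the symbol ≲ denote universal constants.

The Ising model on a graph G = ([p], E) is the case

$$\mathbb P_\theta(x)\propto\exp\Big(\sum_{ij\in E}\theta_{ij}x_ix_j+\sum_i\theta_ix_i\Big),\qquad x\in\{-1,+1\}^p.$$

Its width is $\max_i(|\theta_i|+\sum_j|\theta_{ij}|)$. For h ∈ (0,1], let $\mathcal F_G(h)$ be the set of parameters with all couplings $\theta_{ij}\ge0$ and all fields $\theta_i\ge h$. No upper bounds are imposed.

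**Definition.** A set Θ ⊂ ℝ^m is *ρ-zero-free* if Z(θ+z) ≠ 0 for all θ ∈ Θ and all z ∈ ℂ^m with ‖z‖∞ ≤ ρ. It is *samplable* if, given θ ∈ Θ and ζ > 0, one can sample within total variation ζ of $\mathbb P_\theta$ in time polynomial in the input size and 1/ζ.

A sample of size n is *ε-corrupted* if an adversary, after seeing n independent draws from $\mathbb P_{\theta^*}$, replaces at most εn of them. By coupling, draws from any distribution within total variation ε of $\mathbb P_{\theta^*}$ are 2ε-corrupted with probability at least $1-e^{-\epsilon n/3}$. This covers Huber's model $(1-\epsilon)\mathbb P_{\theta^*}+\epsilon Q$.

## 3 Efficient Estimation under Zero-Freeness

**Theorem 1.** *Let 0 < ρ ≤ 1 ≤ R and 0 < ε ≤ 1/50. Let Θ ⊂ ℝ^m be an explicitly given polytope of ℓ∞-diameter at most R that is samplable and ρ-zero-free. There is a polynomial-time algorithm which, given ε, ρ, R and an ε-corrupted sample of size n ≥ C(mR/ε)² log(2m/δ) from $\mathbb P_{\theta^*}$ with $\theta^*\in\Theta$, returns $\hat\theta\in\Theta$ such that*

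$$\mathrm{KL}(\mathbb P_{\theta^*}\|\mathbb P_{\hat\theta})\lesssim\epsilon\Big(\frac R\rho\Big)^3\log^4\frac{mR}{\rho\epsilon}$$

*with probability at least 1 − δ.*

For comparison, the direct bound for maximum likelihood on the same data is of order εmR.

### 3.1 The Estimator

For large universal constants C₀ and C₁, set

$$\Lambda=C_0\frac R\rho\log\frac{mR}{\rho\epsilon},\qquad b_\star=49C_1\epsilon\Lambda^3\log(2m).$$

The estimator maintains a model θ₀ and an upper bound b on its error.

**Algorithm 1.** Start from any θ₀ ∈ Θ and $b=\max\{2mR,b_\star\}$. Repeat the following steps ⌈log₂log₂(2mR/ε)⌉ times, and then return θ₀.

1. By sampling, compute $\hat\Sigma\succeq0$ with entries within ε/(mR)² of those of $\Sigma_{\theta_0}$.
2. Define
$$\Theta_b=\{\theta\in\Theta:(\theta-\theta_0)^\top\hat\Sigma(\theta-\theta_0)\le12\Lambda^2b\},$$
$$\mathcal V=\{V\succeq0:\ \max_jV_{jj}\le R^2,\ \langle\hat\Sigma,V\rangle\le48\Lambda^2b\}.$$
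3. Apply the filter of Lemma 10 to the observed statistics, with the set 𝒱 and level s = C₁Λ³b log(2m). Call its output $\hat\mu$.
4. Replace θ₀ by an ε-approximate minimizer of $A(\theta)-\langle\theta,\hat\mu\rangle$ over $\Theta_b$. Replace b by $\sqrt{bb_\star}$.

The difficulty is that the fitted and true covariances need not be comparable, even when the two distributions are close. An event can be rare under one model and far rarer under the other. Lemma 9 shows that zero-freeness restores a comparison, up to an additive term proportional to the current error. This is enough to make the iteration contract.

### 3.2 Consequences for Ising Models

**Lemma 2.**

*(a) If G has maximum degree at most d ≥ 1, then $\mathcal F_G(h)$ is h²/(25d²)-zero-free.*

*(b) Let G be a connected plane graph whose faces have length at most k ≥ 3. In the zero-field model, parameterized by its couplings alone, the set $\{\theta:\theta_{ij}\ge\log k\text{ for all }ij\in E\}$ is 1/4-zero-free.*

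**Corollary 3.** *Let ε ≤ 1/300, and let G and the constants below be given. From poly(p, 1/ε, log(1/δ)) samples of $(1-\epsilon)\mathbb P_{\theta^*}+\epsilon Q$, one can compute in polynomial time a ferromagnet $\hat\theta$ on G for which the following holds with probability at least 1 − δ.*

*(a) If G has maximum degree at most d and $\theta^*\in\mathcal F_G(h)$, then*
$$H^2(\mathbb P_{\theta^*},\mathbb P_{\hat\theta})\lesssim\epsilon\,(d/h)^6\log^7\frac p{h\epsilon}.$$

*(b) If G is arbitrary, $\theta^*\in\mathcal F_G(h)$, and every edge of G has coupling at least λ ∈ (0,1], then*
$$H^2(\mathbb P_{\theta^*},\mathbb P_{\hat\theta})\lesssim\epsilon\,(h^2\lambda)^{-6}\log^{13}\frac p{h\epsilon}.$$

*(c) If G and $\theta^*$ are as in Lemma 2(b), then $H^2(\mathbb P_{\theta^*},\mathbb P_{\hat\theta})\lesssim\epsilon\log^7(p/\epsilon)$.*

None of these bounds involves the width. In (a), G need only contain the true graph.

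The linear dependence on ε in (a) and (b) is optimal. Consider one spin that equals −1 with probability either ε or ε/4. The two laws have H² ≥ ε/8. Their total variation distance is below ε, so Huber contamination can make them identical [7].

Theorem 1 also applies outside spin systems. For example, the spanning tree polynomial of a connected graph is nonzero when all edge weights have positive real part [9]. Random spanning trees with unknown log-weights in a box are therefore covered with ρ = 1.

## 4 A Computational Lower Bound

The Yatracos estimator attains total variation error 2ε + o(1) within any set of Ising models [21]. The next result shows that no efficient estimator can do so, even in the setting of Lemma 2(a).

**Theorem 4.** *Fix ε ∈ (0, 1/50]. There is a constant $C_\epsilon$ such that, unless NP = RP, no randomized polynomial-time algorithm solves the following problem with probability 2/3. The input consists of:*

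- *a graph G on p vertices with maximum degree at most $C_\epsilon\log p$;*
- *a box $\Theta\subset\mathcal F_G(1)$ with all parameters at most $C_\epsilon\log p$, some of which may be fixed;*
- *sample access to $(1-\epsilon)\mathbb P_{\theta^*}+\epsilon Q$ for some $\theta^*\in\Theta$.*

*The required output is $\hat\theta\in\Theta$ with $d_{\rm TV}(\mathbb P_{\hat\theta},\mathbb P_{\theta^*})\le1/10$.*

These boxes are samplable, maximum likelihood over them is tractable, and Theorem 1 applies to them with polylogarithmic loss. That loss therefore cannot be removed entirely. The lower bound uses the requirement $\hat\theta\in\Theta$.

## 5 Unknown Graphs and Corrupted Nodes

For unknown graphs we use the normalized transport distance

$$\bar d(P,Q)=\min\ \tfrac1p\,\mathbb E\,\#\{i:X_i\ne Y_i\},$$

where the minimum is over couplings of X ∼ P and Y ∼ Q. We also allow a stronger adversary, who may alter any εnp entries of the n × p data matrix. This includes replacing εn samples, and it includes controlling εp nodes.

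**Theorem 5.** *Let $\theta^*\in\mathcal F_G(h)$, with h known and G arbitrary and unknown. Suppose at most εnp entries of n independent samples are altered, and $\eta:=\epsilon+\sqrt{\log(2p/\delta)/n}\le1$. In time poly(p, n, 1/h), one can compute a ferromagnet $\hat\theta$ such that, with probability at least 1 − δ,*

$$\bar d(\mathbb P_{\theta^*},\mathbb P_{\hat\theta})\lesssim h^{-1}\sqrt\eta\,\log(e/\eta).$$

## 6 Discussion and Future Work

Our results have three limitations. Corollary 3 needs a given graph, and it is informative only when ε is below an inverse power of log p. Its bounds are nearly optimal in Hellinger distance, but they give only √ε·polylog in total variation. Finally, our method does not cover zero-field models at criticality, where zeros approach the real axis. Extending Corollary 3 to unknown graphs seems the most useful next step.

## A Useful Properties of Ferromagnets

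We collect the classical facts used below. Write $M=\sum_iX_i$.

**Proposition 6** ([12, 13, 14, 22]). *Suppose all couplings and fields are nonnegative.*

1. *(Griffiths) The moments $\mathbb EX_i$ and $\mathbb EX_iX_j$ are nonnegative and nondecreasing in every parameter.*
2. *(FKG) Increasing functions are nonnegatively correlated.*
3. *(GHS) If t ≥ 0 is added to every field, then 𝔼M is concave in t.*
4. *These models are samplable.*

Non-uniform fields are covered in the last item by treating them as couplings to one extra vertex.

**Lemma 7.** *For nonnegative parameters,*

$$\mathbb P_\theta(X_i\ne X_j)\le(1+e^{2\theta_{ij}})^{-1},\qquad\mathbb P_\theta(X_i=-1)\le(1+e^{2\theta_i})^{-1}.\tag{1}$$

*If $\theta\in\mathcal F_G(h)$ and $D_i=\sum_j\min\{\theta_{ij},1\}$, then also*

$$\mathbb P_\theta(X_i=-1)\le e^{-hD_i}.\tag{2}$$

*Proof.* For (1), set all other parameters to zero and apply Griffiths' inequality. For (2), keep only the edges at i and a field h at each neighbor. Summing out the neighbors leaves the field

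$$\sum_j\operatorname{artanh}(\tanh\theta_{ij}\tanh h)\ge\tanh^2(1)\,hD_i\ge hD_i/2$$

at i. □

We will also write $\mathbb P_\theta\propto e^{-\mathcal H_\theta}$, where

$$\mathcal H_\theta(x)=2\sum_{ij}\theta_{ij}\mathbb I\{x_i\ne x_j\}+2\sum_i\theta_i\mathbb I\{x_i=-1\}.$$

A term is *satisfied* when its indicator vanishes.

## B Proofs of Results in Section 3

### B.1 Proof of Theorem 1

*Proof.* We use Lemmas 9 and 10, which are proved below.

**The clean sample.** Let $\bar\mu$ and $\bar\Sigma$ be the mean and covariance of the statistics before corruption, and let γ = ε/(mR²). With probability at least 1 − δ/2,

$$\|\bar\mu-\mu_{\theta^*}\|_\infty\le\frac\epsilon{mR},\qquad\bar\Sigma\preceq2(\Sigma_{\theta^*}+\gamma I).\tag{3}$$

The first bound is Hoeffding's inequality. For the second, the vectors $(\Sigma_{\theta^*}+\gamma I)^{-1/2}(T-\mu_{\theta^*})$ have squared norm at most 4m/γ and second moment at most I. By the matrix Chernoff bound [25], their empirical second moment exceeds 2I in some direction with probability at most $me^{-n\gamma/(12m)}$.

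We assume (3), and also that all internal sampling estimates have the required accuracy. The latter can be arranged with probability 1 − δ/2.

We show by induction that $\mathrm{KL}(\mathbb P_{\theta^*}\|\mathbb P_{\theta_0})\le b$. This holds initially, because log-likelihood ratios within Θ are at most 2mR. Note that $b\ge b_\star\ge\epsilon$ throughout.

**Bounding the variance on 𝒱.** Lemma 9(a) gives $\theta^*\in\Theta_b$. By the triangle inequality,

$$(\theta-\theta^*)(\theta-\theta^*)^\top\in\mathcal V\qquad\text{for all }\theta\in\Theta_b.\tag{4}$$

Fix V ∈ 𝒱 and let g ∼ N(0,V). Then $\mathbb E\|g\|_\infty^2\lesssim R^2\log(2m)$. The entries of V are at most R² in absolute value, so $\langle\Sigma_{\theta_0},V\rangle\le48\Lambda^2b+\epsilon$. Applying Lemma 9(b) to g and taking expectations gives

$$\langle\Sigma_{\theta^*},V\rangle\lesssim\Lambda\langle\Sigma_{\theta_0},V\rangle+\Lambda^3b\log(2m)\lesssim\Lambda^3b\log(2m).$$

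Since γ tr V ≤ ε, (3) yields $\langle\bar\Sigma,V\rangle\le s$ when C₁ is large enough.

**Bounding the new error.** Let θ₁ be the output of step 4, and put $f=\theta_1-\theta^*$. Since $\theta^*$ is feasible in that step,

$$\begin{aligned}\mathrm{KL}(\mathbb P_{\theta^*}\|\mathbb P_{\theta_1})&=A(\theta_1)-A(\theta^*)-\langle f,\mu_{\theta^*}\rangle\\&\le\langle f,\hat\mu-\mu_{\theta^*}\rangle+\epsilon\\&\overset{(i)}\le5\sqrt{\epsilon s}+2\epsilon\le7\sqrt{\epsilon s}=\sqrt{bb_\star}.\end{aligned}$$

Step (i) uses (3), (4) and Lemma 10. This completes the induction. Each round halves $\log(b/b_\star)$, so the final value satisfies $b\le2b_\star$. This is the stated bound.

**Running time.** Step 3 solves at most n+1 semidefinite programs to additive accuracy s. Step 4 minimizes a 2√m-Lipschitz convex function over an explicit convex set of diameter at most R√m. Its gradient $\mu_\theta-\hat\mu$ can be estimated by sampling to ℓ∞-accuracy ε/(4mR). Projected gradient descent with averaging then reaches accuracy ε in O((mR/ε)²) iterations. □

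#### B.1.1 Auxiliary Lemmata

Let Θ′ be the set of real points within ℓ∞-distance ρ/4 of Θ. The first lemma is the only place where zero-freeness is used.

**Lemma 8.** *For θ ∈ Θ′ and real v with ‖v‖∞ ≤ R,*

$$\big|\nabla^3A(\theta)[v,v,v]\big|\le\Lambda\,(\mathrm{Var}_\theta(v)+\epsilon).$$

*Proof.* Put r = ρ/(4R) and κ = 4/Λ, so that κ ≤ r/4. The function φ(z) = log Z(θ+zv) has a holomorphic branch on |z| ≤ 3r that is real on the real axis. The weights π are positive, so

$$\operatorname{Re}\phi(x+iy)\le\phi(x),\qquad\operatorname{Re}(\phi(z)-\phi(0))\le mR|z|.\tag{5}$$

The Borel–Carathéodory inequality gives |φ − φ(0)| ≤ 12rmR on |z| ≤ 2r. Cauchy's estimate then gives |φ′| ≤ B := 12mR on |z| ≤ r.

**Bounding Im φ′ from below.** Fix y₀ ∈ (0,κ]. On the rectangle |x| ≤ r/2, 0 ≤ y ≤ y₀, consider the harmonic functions

$$w(x,y)=\operatorname{Re}\phi(x+iy)-\operatorname{Re}\phi(x+i(2y_0-y)),$$

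$$\psi(x,y)=\sin\Big(\frac{\pi(y_0-y)}{2\kappa}\Big)\frac{\cosh(\pi x/2\kappa)}{\cosh(\pi r/4\kappa)}\ge0.$$

We have w = 0 on the top side, and w ≥ 0 on the bottom side by (5). On the vertical sides, |w| ≤ 2B(y₀−y) and ψ ≥ (y₀−y)/κ. The minimum principle therefore gives w + 2Bκψ ≥ 0 on the whole rectangle.

Divide by 2(y₀−y) and let y increase to y₀. Since $\partial_y\operatorname{Re}\phi=-\operatorname{Im}\phi'$, for |x| ≤ κ we obtain

$$\operatorname{Im}\phi'(x+iy_0)\ge-\frac{\pi B\cosh(\pi/2)}{2\cosh(\pi r/4\kappa)}\ge-\tau,\qquad\tau:=8Be^{-\pi r/4\kappa}.$$

**Comparing Taylor coefficients.** Write $\phi'(z)=\sum_ka_kz^k$, where the $a_k$ are real. We have shown that

$$\tau+\sum_{k\ge1}a_k\kappa^k\sin kt\ge0\qquad\text{for }t\in[0,\pi].$$

Integrate this against the nonnegative functions 2 sin t ± sin 2t. The result is

$$4\tau+\tfrac\pi2(2a_1\kappa\pm a_2\kappa^2)\ge0.$$

Now $a_1=\mathrm{Var}_\theta(v)$ and $2a_2=\phi'''(0)$, so

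$$|\phi'''(0)|\le\Lambda\big(\mathrm{Var}_\theta(v)+\Lambda\tau/\pi\big).$$

Finally, $\Lambda\tau=96mR\Lambda\,(mR/\rho\epsilon)^{-\pi C_0/64}\le\epsilon$ when C₀ is large enough. □

**Lemma 9.** *Let $\theta^*,\theta_0\in\Theta$ satisfy $\mathrm{KL}(\mathbb P_{\theta^*}\|\mathbb P_{\theta_0})\le b$, where b ≥ ε. Put $u=\theta_0-\theta^*$. Then:*

*(a) $\mathrm{Var}_{\theta^*}(u)+\epsilon\le11\Lambda b$ and $\mathrm{Var}_{\theta_0}(u)+\epsilon\le11\Lambda^2b$.*

*(b) For every v ∈ ℝ^m,*
$$\mathrm{Var}_{\theta^*}(v)\lesssim\Lambda\,\mathrm{Var}_{\theta_0}(v)+\Lambda^3b\,\|v\|_\infty^2/R^2.$$

*Proof.* Define the convex, nonnegative function

$$K_\theta(v)=A(\theta+v)-A(\theta)-\langle\mu_\theta,v\rangle=\int_0^1(1-t)\mathrm{Var}_{\theta+tv}(v)\,dt.$$

It equals $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta+v})$. For ‖v‖∞ ≤ R, Lemma 8 says that $t\mapsto\log(\mathrm{Var}_{\theta+tv}(v)+\epsilon)$ is Λ-Lipschitz while θ+tv ∈ Θ′. For θ ∈ Θ this range includes |t| ≤ 1/Λ, and for such t we get

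$$\frac{t^2}2\Big(\frac{\mathrm{Var}_\theta(v)}e-\epsilon\Big)\le K_\theta(tv)\le\frac{et^2}2\big(\mathrm{Var}_\theta(v)+\epsilon\big).\tag{6}$$

(a) Let $g(t)=\mathrm{Var}_{\theta^*+tu}(u)+\epsilon$. Then $\int_0^1(1-t)g(t)\,dt\le2b$. The integral over [0, 1/Λ] is at least g(0)/(2eΛ). The integral over [1−1/Λ, 1] is at least g(1)/(2eΛ²). Both claims follow from 4e < 11.

(b) By homogeneity, take ‖v‖∞ = R. Replacing v by −v if necessary, assume $\langle\mu_{\theta_0}-\mu_{\theta^*},v\rangle\le0$. Then

$$K_{\theta^*}(u+v/\Lambda)=K_{\theta^*}(u)+K_{\theta_0}(v/\Lambda)+\langle\mu_{\theta_0}-\mu_{\theta^*},v\rangle/\Lambda\le b+K_{\theta_0}(v/\Lambda).$$

With α = 1/(1+Λ), we have the identity

$$\frac\alpha\Lambda v=(1-\alpha)\Big(-\frac u\Lambda\Big)+\alpha\Big(u+\frac v\Lambda\Big).$$

Convexity, the upper bound in (6) and part (a) now give

$$K_{\theta^*}\Big(\frac\alpha\Lambda v\Big)\le K_{\theta^*}(-u/\Lambda)+\alpha b+\alpha K_{\theta_0}(v/\Lambda)\lesssim\frac b\Lambda+\frac{\mathrm{Var}_{\theta_0}(v)}{\Lambda^3}.$$

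The lower bound in (6), with t = α/Λ ≥ 1/(2Λ²), completes the proof. □

**Lemma 10.** *Let 𝒱 be a compact set of positive semidefinite matrices, and let ε ≤ 1/50 and s > 0. Suppose n points have mean $\bar\mu$ and covariance $\bar\Sigma$, with $\langle\bar\Sigma,V\rangle\le s$ for all V ∈ 𝒱. After at most εn points are replaced, one can compute $\hat\mu$ such that*

$$|\langle v,\hat\mu-\bar\mu\rangle|\le5\sqrt{\epsilon s}\qquad\text{whenever }vv^\top\in\mathcal V.$$

*The computation uses at most n+1 linear maximizations over 𝒱, each to additive accuracy s.*

*Proof.* Give the observed points $y_i$ weights $w_i=1$. Let $\mu_w$ and $\Sigma_w$ denote the normalized weighted mean and covariance, and write $\|y\|_V^2=y^\top Vy$.

Find V ∈ 𝒱 that maximizes $a=\langle\Sigma_w,V\rangle$ to within s. If a ≤ 4s, return $\mu_w$. Otherwise set $\tau_i=\|y_i-\mu_w\|_V^2$, multiply each positive weight $w_i$ by $1-\tau_i/\max_{j:w_j>0}\tau_j$, and repeat. Each update sets a new weight to zero.

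Let S index the unreplaced points. We maintain the invariant that S has lost no more weight than its complement. It implies $\sum_{i\in S}w_i\ge(1-2\epsilon)n$.

The normalized weights on S then have density at most 1/(1−2ε) with respect to both the clean empirical law and the full weighted law. Applying Cauchy–Schwarz to each density gives, for every V′ ⪰ 0,

$$\|\mu_w-\bar\mu\|_{V'}\le\sqrt{\frac{2\epsilon}{1-2\epsilon}}\Big(\sqrt{\langle\Sigma_w,V'\rangle}+\sqrt{\langle\bar\Sigma,V'\rangle}\Big).\tag{7}$$

If a > 4s, it follows that

$$\sum_{i\in S}w_i\tau_i\le n\big(s+\|\mu_w-\bar\mu\|_V^2\big)\le n\Big(s+\frac{a+s}{12}\Big)<0.36\,na.$$

On the other hand, $\sum_iw_i\tau_i\ge0.96\,na$. The update therefore removes less weight from S than from its complement, and the invariant persists.

At termination, $\langle\Sigma_w,V'\rangle\le5s$ on all of 𝒱. Apply (7) with $V'=vv^\top$. □

### B.2 Proof of Lemma 2

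*Proof.* We use Asano contraction [20, 23]. Suppose $c_0+c_1z_1+c_2z_2+c_3z_1z_2$ has no zero with |z₁| ≤ r₁ and |z₂| ≤ r₂. Then c₀ + c₃z has no zero with |z| ≤ r₁r₂. Indeed, substituting $z_j=r_jt$ and taking the product of the roots gives |c₀| > |c₃|r₁r₂. The statement applies to two variables of a multiaffine polynomial with the others held fixed.

(a) Let ρ = h²/(25d²), and let θ+z be a perturbed parameter. Put $\zeta_i=e^{-2(\theta_i+z_i)}$ and $q_{ij}=e^{-2(\theta_{ij}+z_{ij})}$. Up to a nonzero factor,

$$Z(\theta+z)=\sum_{S\subseteq[p]}\ \prod_{i\in S}\zeta_i\prod_{ij\in\partial S}q_{ij}.$$

This polynomial arises from the product of the edge polynomials $1+q_{ij}(a+b)+ab$, each in its own two variables, by contracting the copies of each vertex. An isolated vertex contributes the factor $1+\zeta_i$.

Let $r=e^{-h/d}$, let |a|, |b| ≤ r, and put $q_0=e^{-2\theta_{ij}}\in(0,1]$. Since |a+q₀| ≤ |1+q₀a|,

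$$|1+q_0(a+b)+ab|=|1+q_0a|\,\Big|1+b\,\frac{a+q_0}{1+q_0a}\Big|\ge(1-r)^2\ge\frac{h^2}{4d^2}.$$

Replacing q₀ by $q_{ij}$ changes the polynomial by at most $2(e^{2\rho}-1)\le4.2\rho<h^2/(4d^2)$. Thus no edge polynomial vanishes.

After contraction, Z ≠ 0 whenever all $|\zeta_i|\le r^d=e^{-h}$. This holds because $\operatorname{Re}(\theta_i+z_i)\ge h/2$.

(b) The cuts of G are the even subgraphs of its dual. Up to a nonzero factor, Z is therefore the generating polynomial of these even subgraphs, with edge weights $q_{ij}$. It arises by contracting pairs of half-edges in the product over faces of

$$\tfrac12\Big(\prod_e(1+a_e)+\prod_e(1-a_e)\Big).$$

Suppose all $|a_e|\le3/(2k)$. Each ratio $(1-a_e)/(1+a_e)$ then has argument at most 2 arctan(3/2k) < π/k in absolute value. A product of at most k such ratios cannot equal −1, so no face polynomial vanishes.

Hence Z ≠ 0 when all $|q_{ij}|\le9/(4k^2)$. For ‖z‖∞ ≤ 1/4 we have $|q_{ij}|\le e^{1/2}/k^2$, which suffices. □

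### B.3 Proof of Corollary 3

*Proof.* We first cap the parameters. Let $\tilde\theta=\min\{\theta^*,\beta\}$ coordinatewise, and let ℰ be the event that every capped term is satisfied. We have $\mathcal H_{\tilde\theta}\le\mathcal H_{\theta^*}$, with equality on ℰ. Thus $\mathbb P_{\theta^*}\ge\mathbb P_{\tilde\theta}$ on ℰ, and (1) gives

$$d_{\rm TV}(\mathbb P_{\theta^*},\mathbb P_{\tilde\theta})\le\mathbb P_{\tilde\theta}(\mathcal E^c)\le me^{-2\beta}.$$

For (a), take β = log(m/ε). For (c), take β = log k + log(m/ε). In both cases the capped parameters lie in a box of diameter at most R = log(m/ε), with m ≤ p². The data distribution is within total variation 2ε of $\mathbb P_{\tilde\theta}$.

The box is samplable by Proposition 6 and zero-free by Lemma 2. Apply Theorem 1 at corruption level 6ε, and then use the triangle inequality for H.

For (b), call a vertex a hub if its degree exceeds d = log(p/ε)/(hλ). By (2), all hubs equal +1 with probability at least 1 − ε. Conditionally on this event, the other spins form a ferromagnet of maximum degree at most d with fields at least h.

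Apply the argument for (a) to these spins. Their data distribution is within 3ε of the capped model, so corruption level 6ε still suffices. Extend the estimate by giving each hub zero couplings and field log(p/ε). This adds O(ε) to the squared Hellinger error. □

## C Proof of Theorem 4

*Proof.* By [6], there is a constant B, depending on ε, for which the following is NP-hard: approximate the minimum dominating set within a factor 1/ε in graphs whose closed neighborhoods have size at most B.

Let F be such a graph on N vertices, and let k be the size of a minimum dominating set. We can try every value of k. Set

$$r=\epsilon/k,\qquad q=\lceil\max\{10^4,\,2B\log(100N)\}\rceil,\qquad\beta=2Bq+\log(N/\epsilon).$$

**The instance.** The graph G has one hub for each vertex of F. For each vertex w of F it also has q leaves, each adjacent to the hubs in the closed neighborhood of w. In Θ, couplings range over [0,1], hub fields range over [1,β], and leaf fields equal 1. Degrees and parameters are $O_\epsilon(\log p)$.

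Let P be the product distribution in which each hub equals −1 with probability r and each leaf has field 2. It can be sampled without knowing a dominating set.

**P is a valid contamination.** Let S be a dominating set of size k. Define $\theta^*$ by coupling each leaf with weight 1 to one adjacent hub in S. Give the hubs in S field β, and give the other hubs field ½ log((1−r)/r).

The ratio $\mathbb P_{\theta^*}/P$ factors over the k stars, each of which has at most Bq leaves. If the hub of a star is +1, its factor is at most 1/(1−r). If the hub is −1, its leaves are uniform, and (1) bounds the factor by $e^{-2\beta+4Bq}/r\le1$. Hence

$$\mathbb P_{\theta^*}/P\le(1-r)^{-k}\le(1-\epsilon)^{-1}.$$

It follows that $P=(1-\epsilon)\mathbb P_{\theta^*}+\epsilon Q$ for some distribution Q.

**Decoding.** A successful output satisfies $d_{\rm TV}(\mathbb P_{\hat\theta},P)\le0.12$. Let U be the set of hubs whose total coupling in $\hat\theta$ is at least q/(2B).

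By (2), under $\mathbb P_{\hat\theta}$ some hub of U equals −1 with probability at most 0.01. Therefore $1-(1-r)^{|U|}\le0.13$, which gives |U| ≤ 1/r = k/ε.

Suppose U fails to dominate some w. The q leaves of w then have total coupling less than q/2. Given the hubs, these leaves are independent. By concavity of tanh on [0,∞), their average conditional mean is at most tanh(3/2) < 0.91. Under P, their mean is tanh 2 > 0.96. Hoeffding's inequality gives $d_{\rm TV}(\mathbb P_{\hat\theta},P)\ge0.9$, a contradiction.

Thus U is a dominating set of size at most k/ε. This places NP in BPP, which implies NP = RP. □

## D Proof of Theorem 5

*Proof.* Set β = log(e/η), D = 2β/h and W = β(1+D). Let $\Theta_W$ consist of the ferromagnets on the complete graph with fields at least h and width at most W.

Let $\hat\theta$ minimize the empirical negative log-likelihood over $\Theta_W$ to accuracy η. As in Section B.1, this takes polynomial time.

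For $\theta\in\Theta_W$, changing one entry of x changes ⟨θ,T(x)⟩ by at most 2W. The adversary therefore changes the objective by at most 2Wpε. Since ‖θ‖₁ ≤ Wp, Hoeffding's inequality bounds the sampling error by $CWp\sqrt{\log(2p/\delta)/n}$, uniformly over $\Theta_W$. Lemma 11 below now gives

$$\mathrm{KL}(\mathbb P_{\theta^*}\|\mathbb P_{\hat\theta})\le\min_{\theta\in\Theta_W}\mathrm{KL}(\mathbb P_{\theta^*}\|\mathbb P_\theta)+CWp\eta\lesssim Wp\eta.$$

The theorem follows from Lemma 12 and the bound W ≤ 3β²/h. □

**Lemma 11.** *Some $\tilde\theta\in\Theta_W$ satisfies $\mathrm{KL}(\mathbb P_{\theta^*}\|\mathbb P_{\tilde\theta})\le3pWe^{-2\beta}$.*

*Proof.* Let $U=\{i:D_i>D\}$, with $D_i$ defined from $\theta^*$ as in Lemma 7. Give the vertices of U zero couplings and field β. For i, j ∉ U, set

$$\tilde\theta_{ij}=\min\{\theta^*_{ij},\beta\},\qquad\tilde\theta_i=\min\Big\{\beta,\ \theta_i^*+\sum_{j\in U}\theta^*_{ij}\Big\}.$$

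Then $\tilde\theta\in\Theta_W$. Let $\tilde Z$ and $Z^*$ be the normalizing constants of $e^{-\mathcal H_{\tilde\theta}}$ and $e^{-\mathcal H_{\theta^*}}$. We have

$$\mathrm{KL}(\mathbb P_{\theta^*}\|\mathbb P_{\tilde\theta})=\underbrace{\mathbb E_{\theta^*}[\mathcal H_{\tilde\theta}-\mathcal H_{\theta^*}]}_{T_1}+\underbrace{\log(\tilde Z/Z^*)}_{T_2}.$$

**Bounding T₁.** Capping does not increase the energy. Turning an edge at i ∈ U into a field also does not increase it when $x_i=+1$. Consequently,

$$\mathcal H_{\tilde\theta}-\mathcal H_{\theta^*}\le\sum_{i\in U}2\beta(1+D_i)\mathbb I\{x_i=-1\}.$$

The function $(1+t)e^{-ht}$ decreases for t ≥ 1/h. By (2), $T_1\le2pWe^{-2\beta}$.

**Bounding T₂.** At most p(1+D) parameters of $\tilde\theta$ equal β. Let ℰ be the event that their terms are all satisfied. The two energies agree on ℰ, so $Z^*\ge\tilde Z\,\mathbb P_{\tilde\theta}(\mathcal E)$.

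Conditioning on a term being satisfied amounts to sending its parameter to infinity, which preserves (1). Conditioning on the terms one at a time gives

$$\mathbb P_{\tilde\theta}(\mathcal E)\ge(1+e^{-2\beta})^{-p(1+D)}.$$

Thus $T_2\le pWe^{-2\beta}$. □

The last lemma is a transportation inequality of the type studied in [4, 17]. Its proof uses Newman's device [19] of dominating a Lipschitz function by the magnetization.

**Lemma 12.** *For any graph G, any $\theta\in\mathcal F_G(h)$ and any distribution Q,*

$$\bar d(Q,\mathbb P_\theta)\le8\sqrt{\mathrm{KL}(Q\|\mathbb P_\theta)/(hp)}.$$

*Proof.* Consider any ferromagnet with fields at least h/2. As a common field shift ranges over [−h/2, 0], the mean 𝔼M is concave and lies in [0,p]. Its derivative at zero is Var M, so Var M ≤ 2p/h.

Let a bar denote centering under $\mathbb P_\theta$. The variance bound gives $\log\mathbb Ee^{t\bar M}\le t^2p/h$ for |t| ≤ h/2. For larger |t| we use $|\bar M|\le2p$. Together these give $\log\mathbb Ee^{t\bar M}\le4t^2p/h$ for all real t.

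Let g be 1-Lipschitz in Hamming distance. Both M+g and M−g are increasing, so the FKG inequality gives

$$\mathbb Ee^{t(\bar M+\bar g)}\ \mathbb Ee^{t(\bar M-\bar g)}\le\mathbb Ee^{2t\bar M}\le e^{16t^2p/h}.$$

Each factor on the left is at least 1 by Jensen's inequality, so each is at most $e^{16t^2p/h}$. Write $\bar g=\frac12(\bar M+\bar g)-\frac12(\bar M-\bar g)$. Cauchy–Schwarz then gives $\mathbb Ee^{t\bar g}\le e^{16t^2p/h}$.

By the variational formula for relative entropy,

$$\mathbb E_Qg-\mathbb E_\theta g\le\inf_{t>0}\Big(\frac{\mathrm{KL}(Q\|\mathbb P_\theta)}t+\frac{16tp}h\Big)=8\sqrt{p\,\mathrm{KL}(Q\|\mathbb P_\theta)/h}.$$

Kantorovich duality completes the proof. □
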